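\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{The Price of Data-Centric Privacy:\\A Multiscale Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The data-centric privacy level of an algorithm measures its leakage at one fixed database and can be smaller than the global privacy parameter. We ask how many databases can receive such additional protection from an $\epsilon$-differentially private algorithm that publishes a $d$-dimensional statistic, and at what cost in accuracy. For every $\ell_r$-sensitivity with $2\le r\le\infty$ we determine the optimal error, up to constants in a wide range of parameters and up to a logarithm for larger favored shares. For counting queries, $99\%$ of all databases can have level zero while the error stays within a constant factor of that of the Laplace Mechanism. For Euclidean sensitivity, the largest share that can be favored in this way is $\exp(-\Theta(d/\ln(d/\epsilon)))$, provided that $\ln(d/\epsilon)\le\sqrt d$. The lower bound rests on an entropy argument, which shows that even very sparse sets in high dimensions offer shortcuts in most directions. The upper bound is attained by rounding on many grids at once.
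\end{abstract}

\begin{IEEEkeywords}
Differential privacy, data-centric privacy, minimax error, entropy, rounding
\end{IEEEkeywords}

\section{Introduction}

\textit{Differential Privacy} (DP), introduced in \cite{DMNS}, describes the leakage of an algorithm by a single parameter, which is determined by the most vulnerable database. The individuals in one particular database may be better protected than this parameter suggests. Askin, Kutta and Dette \cite{AKD} measure their protection by the \textit{data-centric privacy level} and show how to assess it from output samples.

To formalize this, we consider a randomized algorithm $A$ that accesses a database through a statistic $s\in\R^d$, and we identify the database with $s$. Two statistics are \textit{neighbors} if $\|s-s'\|_r\le1$, where $2\le r\le\infty$. This is the situation when $s$ is a sum of records from the unit ball and one record is added or deleted. The case $r=\infty$ corresponds to the model of $d$ counting queries used in \cite{AKD}, and $r=2$ to sums of bounded Euclidean vectors, such as clipped gradients.

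\begin{definition}\label{def_levels}
For arbitrary $s,s'\in\R^d$, the data-specific privacy violation is
$$
\epsilon_{s,s'}:=\sup_E\big|\ln\PP(A(s)\in E)-\ln\PP(A(s')\in E)\big|,
$$
where $E$ ranges over all events and $\infty-\infty:=0$. The data-centric privacy level of $s$ is
$$
\epsilon_s:=\sup_{s':\,\|s-s'\|_r\le1}\epsilon_{s,s'}.
$$
The algorithm is $\epsilon$-DP if $\epsilon_s\le\epsilon$ for all $s$.
\end{definition}

For two versions of Noisy Max, the experiments in \cite{AKD} exhibit databases with $\epsilon_s\approx\epsilon/2$. That paper closes by suggesting algorithms that are designed to give some databases more privacy than others. We call such algorithms \textit{tailored}, and we call $s$ \textit{favored} if $\epsilon_s\le\eta$ for a prescribed $\eta\le\epsilon$. The suggestion raises a quantitative question: \textit{How many databases can an $\epsilon$-DP algorithm favor before its accuracy suffers?} We answer it for the basic task of publishing $s$ itself.

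\subsubsection*{\textbf{Related work}}
The level $\epsilon_s$ also underlies individual DP \cite{Soria}. Per-instance DP \cite{Wang} and the data-dependent analysis of PATE \cite{PATE} study related quantities for specific algorithms. On its own, individual DP admits reconstruction attacks \cite{Protivash}. We therefore require a small data-centric level in addition to the global guarantee.

Other works drop the global guarantee and demand privacy only on typical data \cite{Hall,Dixit}. It is shown in \cite{Blanc} that any such notion that satisfies four axioms is equivalent to approximate DP, up to polynomial factors in the sample size. These results do not address the interplay of two privacy levels within one algorithm.

For a single level, the packing argument of \cite{HT} and the Laplace Mechanism show that the optimal error per coordinate has order $d^{1-1/r}/\epsilon$. The error of the best tailored algorithm thus lies between the orders $d^{1-1/r}/\epsilon$ and $d^{1-1/r}/\eta$. We know of no earlier improvement on either bound.

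Several of our tools have a history. Privacy metrics that vary across space appear in location privacy \cite{Elastic}, and bounds on mutual information under DP in \cite{McGregor}. Rounding on randomly shifted grids is standard in reproducible learning \cite{ILPS}. Extending a map from a set of well-behaved databases is the idea behind restricted sensitivity \cite{Blocki}. Smoothing it at a scale that grows with the distance to this set is the classical device of Whitney (see \cite{LN}).

\subsubsection*{\textbf{The problem of shortcuts}}
The violations $\epsilon_{s,s'}$ satisfy the triangle inequality. A chain of favored neighbors therefore acts as a shortcut: It makes its two ends hard to distinguish, even if an accurate algorithm has to tell them apart. If the favored set contains a share $p$ of all databases, a random straight line spends only a fraction $p$ of its length in it, so straight chains prove little for small $p$. Bent chains can do much better, but the favored set is arbitrary. It may be disconnected and have gaps of many different sizes. The difficulty is to determine how effective such gaps can be.

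\subsubsection*{\textbf{This work}}
Suppose that a share $e^{-k}$ of all databases is favored, where $1\le k\le d$. We show that the optimal error per coordinate has order
\begin{equation}\label{eq_rate}
\frac{d^{1-1/r}}{\eta+\epsilon\min\{1,\,\ell^{1-1/r}(k/d)^{1/r}\}},\qquad \ell:=\ln(d/\epsilon).
\end{equation}
This holds up to constants if, for instance, $k\ge\max\{\ell,\sqrt d\}$, and up to a factor of order $\ell^{1-1/r}$ otherwise (Theorem \ref{thm_main}). For counting queries the share drops out of \eqref{eq_rate}, and tailoring is almost free. For every finite $r$, it is expensive unless the favored databases are extremely rare. The logarithm in \eqref{eq_rate} counts the scales on which gaps can be placed, and it appears in both the lower and the upper bound.

Section \ref{Sec_3} contains the geometric core of the lower bound. In Section \ref{Sec_4} we derive the error bounds and present the MSR (Multiscale Soft Rounding) algorithm. Section \ref{Sec_5} discusses the two most important cases.

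\subsubsection*{\textbf{Main contributions}}
\begin{itemize}
\item A proof that any set of density $e^{-k}$ contains shortcuts in most directions, for $k$ almost as large as $d$.
\item A lower bound on the error of all tailored algorithms, with no assumption on the shape of the favored set.
\item The MSR algorithm, which is globally $\epsilon$-DP and has data-centric level zero on the favored set.
\item The optimal error for counting queries, and the critical share of favored databases for Euclidean statistics.
\end{itemize}

\section{Statistical preliminaries}

In this section, we define the optimal error and collect the published results that our proofs use. Throughout, $d\ge8$, $0<\epsilon\le1$ and $0\le\eta\le\epsilon$. For $r=\infty$ we read $1/r=1/(r+1)=0$ and $r/(r+1)=1$. The distance $\dist$ to a set is measured in $\|\cdot\|_r$.

\subsection{Error and share of favored databases}

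An algorithm is a Markov kernel from $\R^d$ to $\R^d$. Its \textit{error} is
$$
\sigma(A):=\sup_{s\in\R^d}\Big(\frac1d\,\E\|A(s)-s\|_2^2\Big)^{1/2}.
$$
The \textit{density} of a Borel set $G\subset\R^d$ is the upper limit of $\mathrm{vol}(G\cap[-R,R]^d)/(2R)^d$ as $R\to\infty$.

\begin{definition}
The optimal error $\sigma^*(\epsilon,\eta,p)$ is the infimum of $\sigma(A)$ over all $\epsilon$-DP algorithms that satisfy $\epsilon_s\le\eta$ on some Borel set of density at least $p$.
\end{definition}

If a map $\Phi$ satisfies $\|\Phi(s)-\Phi(s')\|_1\le\Lambda$ for all neighbors, then adding independent $Lap(\Lambda/\epsilon)$ noise to each coordinate of $\Phi(s)$ is $\epsilon$-DP \cite{DMNS}. Applying this to the identity map at level $\eta>0$ gives
\begin{equation}\label{eq_laplace}
\sigma^*(\epsilon,\eta,p)\le\sqrt2\,d^{1-1/r}/\eta .
\end{equation}

\subsection{Entropy and decoupling}

We write $H$ for differential entropy, $I$ for mutual information and $\KL$ for relative entropy (see \cite{CT}). Adding independent noise does not decrease $H$. For any probability density $\pi$ we have $H(X)\le\E[-\ln\pi(X)]$. In particular, $\E\|X\|_2^2\le d\sigma^2$ implies $H(X)\le\frac d2\ln(2\pi e\sigma^2)$.

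Talagrand's inequality \cite{Talagrand} states that any distribution $Q$ on $\R^d$ can be coupled with the standard normal distribution $\mathcal N$ so that the expected squared Euclidean distance is at most $2\KL(Q\|\mathcal N)$. We use the following consequence. From now on, $V,V',V''$ denote random vectors that are uniformly distributed on $[-1,1]^d$.

\begin{lemma}\label{lem_decouple}
Let $r<\infty$ and $a>0$. Let $X$ be independent of $V$, with bounded density and finite second moments. Put $Y:=X+aV$ and $\Delta:=H(Y)-H(X)$. Then there is a $V'$, independent of $Y$, with
$$
\E\|V-V'\|_r\le2\Delta^{1/r}.
$$
\end{lemma}

\begin{IEEEproof}
The uniform distribution $U$ on $(-1,1)^d$ is the image of $\mathcal N$ under a coordinatewise bijection with Lipschitz constant $\sqrt{2/\pi}<1$. Hence Talagrand's inequality also holds for $U$. Let $Q_y$ be the distribution of $V$ given $Y=y$, so that
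$$
\E\KL(Q_Y\|U)=I(V;Y)=\Delta.
$$
Couple each $Q_y$ optimally with $U$, which can be done measurably in $y$ \cite[Cor.~5.22]{Villani}. This yields a $V'$ that is independent of $Y$ and satisfies $\E\|V-V'\|_2^2\le2\Delta$. Since $\|V-V'\|_r^r\le2^{r-2}\|V-V'\|_2^2$, the claim follows from Jensen's inequality.
\end{IEEEproof}

\subsection{Order statistics}

Let $U_{(1)}\le\dots\le U_{(d)}$ be the ordered values of $d$ independent uniform variables on $[0,1]$. The identity of Daniels \cite{Daniels} states that for all $b\in[0,1]$
\begin{equation}\label{eq_daniels}
\PP\big(U_{(i)}\ge bi/d\ \text{ for all } i\big)=1-b .
\end{equation}

\section{Data-centric privacy as a geometric property}\label{Sec_3}

Suppose that $A$ is $\epsilon$-DP and that $\epsilon_s\le\eta$ on a Borel set $G$. We translate these two conditions into a cost of travel. Define the weight
$$
\lambda(z):=\begin{cases}\eta,&\dist(z,G)<1/7,\\ \epsilon,&\text{otherwise.}\end{cases}
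$$
Let $\rho(s,s')$ be the infimum of $\int\lambda$ over all polygonal paths from $s$ to $s'$, where we integrate with respect to arc length in $\|\cdot\|_r$. Then $\rho$ is symmetric, satisfies the triangle inequality, and
\begin{equation}\label{eq_lip}
\rho(s,s')\le\epsilon\|s-s'\|_r .
\end{equation}
The next lemma, proved in the Appendix, shows that the cost of travel bounds the privacy violation.

\begin{lemma}\label{lem_path}
For all $s,s'\in\R^d$ we have $\epsilon_{s,s'}\le\frac76\rho(s,s')+4\epsilon$.
\end{lemma}

We want to know the cost of a long step $aV$ in a random direction. Without favored databases it has order $a\epsilon d^{1/r}$, and if all databases are favored it is at most $a\eta d^{1/r}$. The next theorem shows that a very small share of favored databases brings us close to the second situation.

We call a distribution on $\R^d$ \textit{$a$-flat} if it is either uniform on an axis-parallel cube with side length at least $4da$, or normal with all eigenvalues of its covariance matrix at least $da^2/9$.

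\begin{theorem}\label{thm_geo}
Let $r<\infty$, $a>0$ and $J:=\lceil\log_2(1+7ad^{1/r})\rceil$. Suppose that $\pi(G)\ge e^{-k}$ for some $a$-flat distribution $\pi$. Then there is a random vector $X$ such that, for $V$ independent of $X$,
$$
\E\rho(X,X+aV)\le a\big(\eta d^{1/r}+4\epsilon J^{1-1/r}(k+1)^{1/r}\big).
$$
\end{theorem}

\begin{IEEEproof}
We start with a very short step and double its length $J$ times. Put $a_j:=2^{j-J}a$ for $j=0,\dots,J$. Let $\mu_0$ be $\pi$ conditioned on $G$, and obtain $\mu_{j+1}$ from $\mu_j$ by adding two independent copies of $a_jV$. All $\mu_j$ have bounded densities and finite second moments. Define
$$
D_j:=\E\rho(X,X+a_jV),\qquad X\sim\mu_j\text{ independent of }V.
$$
Since $a_0d^{1/r}<1/7$, a step $a_0V$ from a point of $G$ stays in the region where $\lambda=\eta$. Thus
\begin{equation}\label{eq_base}
D_0/a_0\le\eta d^{1/r}.
\end{equation}

Now fix $j<J$, let $X\sim\mu_j$, and put $Y:=X+a_jV$ and $\Delta_j:=H(Y)-H(X)$. Take $V'$ from Lemma \ref{lem_decouple} and write
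$$
\delta:=\epsilon a_j\,\E\|V-V'\|_r\le2\epsilon a_j\Delta_j^{1/r}.
$$
Because $V'$ is symmetric and independent of $Y$, the pairs $(Y,V')$ and $(Y,-V')$ have the same distribution. Using \eqref{eq_lip} twice, we obtain
\begin{align*}
\E\rho(Y,Y+a_jV)&\le\E\rho(Y,Y+a_jV')+\delta\\
&=\E\rho(Y,Y-a_jV')+\delta\\
&\le\E\rho(Y,Y-a_jV)+2\delta=D_j+2\delta .
\end{align*}
The last equality holds since $Y-a_jV=X$. In words, going on from $Y$ costs hardly more than going back. By the triangle inequality,
\begin{equation}\label{eq_double}
\E\rho(X,X+2a_jV)\le2D_j+2\delta .
\end{equation}

Next we replace $\mu_j$ by $\mu_{j+1}$. The vector $X':=Y-a_jV'$ has distribution $\mu_{j+1}$, and $X'-X=a_j(V-V')$. For $V''$ independent of $(X,X')$, the bounds \eqref{eq_lip} and \eqref{eq_double} give
\begin{align*}
D_{j+1}&=\E\rho(X',X'+2a_jV'')\\
&\le\E\rho(X,X+2a_jV'')+2\delta\le2D_j+4\delta .
\end{align*}
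Dividing by $a_{j+1}=2a_j$ yields
\begin{equation}\label{eq_rec}
D_{j+1}/a_{j+1}\le D_j/a_j+4\epsilon\Delta_j^{1/r}.
\end{equation}

It remains to bound the $\Delta_j$. We have $\Delta_j\le H(\mu_{j+1})-H(\mu_j)$, and we claim that
\begin{equation}\label{eq_budget}
\sum_{j<J}\Delta_j\le H(\mu_J)-H(\mu_0)\le k+1 .
\end{equation}
Indeed, $\mu_J$ is the distribution of $X_0+N$, where $X_0\sim\mu_0$ and $N$ is independent and centered, with $\|N\|_\infty\le2a$ and $\E\|N\|_2^2\le2da^2/9$. If $\pi$ is uniform on a cube with side length $R\ge4da$, then $H(\mu_0)\ge d\ln R-k$ and
$$
H(\mu_J)\le d\ln(R+4a)\le d\ln R+1.
$$
If $\pi$ is normal with covariance $\Sigma$, we also write $\pi$ for its density. Then $H(\mu_0)\ge\E[-\ln\pi(X_0)]-k$ and
\begin{align*}
H(\mu_J)&\le\E[-\ln\pi(X_0+N)]\\
&=\E[-\ln\pi(X_0)]+\tfrac12\E[N^\top\Sigma^{-1}N],
\end{align*}
where the last term is at most $1$. This proves \eqref{eq_budget}.

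Hölder's inequality now gives $\sum_j\Delta_j^{1/r}\le J^{1-1/r}(k+1)^{1/r}$. Summing \eqref{eq_rec} and using \eqref{eq_base} proves the theorem with $X\sim\mu_J$.
\end{IEEEproof}

The \textbf{key insight of this section} is that gaps in the favored set obstruct travel at a given scale only if smoothing at that scale increases the entropy. All scales draw on the same budget \eqref{eq_budget}. Hölder's inequality is tight when this budget is spread evenly, which suggests how a good tailored algorithm should be built.

\section{Quantifying the price of tailoring}\label{Sec_4}

We first convert Theorem \ref{thm_geo} into a lower bound on the error. We then construct a tailored algorithm and combine both parts in Theorem \ref{thm_main}. The proofs for this section are in the Appendix.

\subsection{Lower bounds for tailored algorithms}

An algorithm with error $\sigma$ reveals at least $d$ nats about a random step $6\sigma V$. This is only possible if the step is expensive to travel.

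\begin{proposition}\label{prop_lower}
Let $A$ be $\epsilon$-DP with error at most $\sigma\in(0,\infty)$, and suppose that $\epsilon_s\le\eta$ on a Borel set $G$.
\begin{itemize}
\item[i)] If $r<\infty$ and $\pi(G)\ge e^{-k}$ for a $6\sigma$-flat $\pi$, then
$$
d\le14\sigma\big(\eta d^{1/r}+4\epsilon J^{1-1/r}(k+1)^{1/r}\big),
$$
where $J=\lceil\log_2(1+42\sigma d^{1/r})\rceil$. The same holds if $G$ has density at least $e^{-k}$.
\item[ii)] If $G$ has density at least $1-\gamma$, where $\gamma\in[0,1]$, then
$$
d\le14\sigma d^{1/r}(\eta+\gamma\epsilon).
$$
\end{itemize}
\end{proposition}

\subsection{An algorithm with many favored databases}\label{subsec_alg}

Rounding $s$ to a coarse grid before adding noise gives level zero to every $s$ that is far from the cell boundaries. However, all $d$ coordinates jump together at a corner of a cell, so the global sensitivity is very large. We avoid this by favoring only those points whose coordinates do not crowd near the boundaries, and by softening the rounding as we move away from them.

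The construction has three parameters: a number of scales $J\in\mathbb N$, a margin $\kappa\in[1,d]$ and a slope $\beta\in(0,1/4]$. We put
$$
w_0:=\frac{\beta\kappa}{4d},\quad \xi_0:=w_0(dw_0)^{1/r},\quad M_j:=\frac{2^{j-1}}{\min\{w_0,\xi_0\}}
$$
for $j=1,\dots,J$. The numbers $M_j$ are the cell sizes of $J$ grids.

For $y\in\R^d$, let $u_i(y)$ be the distance from $y_i$ to the nearest integer, and let $u_{(1)}(y)\le\dots\le u_{(d)}(y)$ be these distances in increasing order. Given shifts $\theta_j\in[0,M_j)^d$, we define the closed sets
\begin{align*}
F_0&:=\Big\{y: u_{(i)}(y)\ge\frac{\beta(i+\kappa)}{2d}\ \text{ for all } i\Big\},\\
F&:=\bigcap_{j=1}^J(\theta_j+M_jF_0).
\end{align*}
The databases in $F$ will be the favored ones.

For $t\in\R$ with nearest integer $n$ and a width $w\in(0,1/2]$, the \textit{soft rounding} of $t$ is
$$
\phi(t,w):=n+\tfrac12\max\{-1,\min\{1,(t-n)/w\}\}.
$$
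It equals $\lfloor t\rfloor+1/2$ if $t$ is at least $w$ away from the integers, and it equals $t$ if $w=1/2$. We choose the width as a function of the rescaled distance $\xi$ to $F$, namely
$$
\omega(\xi):=\min\Big\{\tfrac12,\ \max\big\{w_0,\ (\xi d^{-1/r})^{r/(r+1)}\big\}\Big\}.
$$
Note that $\omega(\xi)=w_0$ if and only if $\xi\le\xi_0$. Finally, the noise is calibrated to
\begin{equation}\label{eq_Lambda}
\Lambda:=d^{1-1/r}\Big(1+\frac{5\min\{J,2r+4\}}{\beta J}\,w_0^{-1/r}\Big).
\end{equation}

\begin{algorithm}
\caption{Multiscale Soft Rounding}
\small
\textbf{Input:} statistic $s$, level $\epsilon$, parameters $J,\kappa,\beta$, shifts $\theta_1,\dots,\theta_J$\\
\textbf{Output:} private version of $s$
\begin{algorithmic}[1]
\Function{MSR}{$s,\epsilon,J,\kappa,\beta,\theta$}
\For{$j=1,\dots,J$}
\State $y=(s-\theta_j)/M_j$
\State $w=\omega(\dist(s,F)/M_j)$
\State $\Phi_j(s)=\theta_j+M_j\big(\phi(y_1,w),\dots,\phi(y_d,w)\big)$
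\EndFor
\State $\Phi(s)=\frac1J\sum_{j=1}^J\Phi_j(s)$
\State Generate $Z$ with $d$ independent $Lap(\Lambda/\epsilon)$ entries
\State \Return $\Phi(s)+Z$
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop_upper}
The MSR algorithm has the following properties.
\begin{itemize}
\item[i)] For all shifts with $F\ne\emptyset$, it is $\epsilon$-DP, satisfies $\epsilon_s=0$ on $F$, and has error at most $M_J/J+\sqrt2\Lambda/\epsilon$.
\item[ii)] If the shifts are independent and uniform, each fixed $s$ lies in $F$ with probability at least $e^{-4\beta\kappa J}$. For some choice of shifts, $F$ has density at least $e^{-4\beta\kappa J}$.
\end{itemize}
\end{proposition}

The benefit of several grids is the factor $1/J$ in \eqref{eq_Lambda}. The map $\Phi_j$ is steep only when $\dist(s,F)$ is comparable to $\xi_0M_j$. At any given $s$, this happens for just a few of the $J$ maps that we average.

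\subsection{The optimal error}

\begin{theorem}\label{thm_main}
There are constants $C_r$, depending only on $r$, such that the following holds.
\begin{itemize}
\item[i)] Let $2\le r<\infty$ and $1\le k\le d$. Put $\ell:=\ln(d/\epsilon)$, $\ell':=\min\{k,\ln(ek/\epsilon)\}$ and
$$
\Gamma(t):=\min\{1,\ t^{1-1/r}(k/d)^{1/r}\}.
$$
Then
$$
\frac{d^{1-1/r}}{336(\eta+\epsilon\Gamma(\ell))}\le\sigma^*(\epsilon,\eta,e^{-k})\le\frac{C_r\,d^{1-1/r}}{\eta+\epsilon\Gamma(\ell')}.
$$
\item[ii)] Let $r=\infty$ and $0<\gamma\le1$. Then
$$
\frac{d}{14(\eta+\gamma\epsilon)}\le\sigma^*(\epsilon,\eta,1-\gamma)\le\frac{C_\infty\,d}{\eta+\gamma\epsilon}.
$$
\end{itemize}
\end{theorem}

The bounds in i) agree up to a constant whenever $k\ge\ell$ and, for some fixed $b>0$, either $k\ge d^b$ or $\epsilon\le d^{-b}$. In these cases $\ell'$ is at least a constant multiple of $\ell$. The upper bound is always attained by one of two extreme designs: Either all databases receive level $\eta$, or the favored ones receive level zero.

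The theorem has limitations. For the remaining values of $k$, the bounds in i) can differ by a factor of order $\ell^{1-1/r}$. The constants are not sharp, so we do not decide how common a gain by the particular factor two is. Finally, we do not claim that MSR is computationally efficient for $J>1$.

\section{Applications}\label{Sec_5}

\subsubsection*{\textbf{Counting queries}}
Let $r=\infty$ and run MSR with $J=\kappa=1$, $\beta=\gamma/4$ and a uniform shift. For every value of the shift, the algorithm is $\epsilon$-DP with error $\mathcal O(d/(\gamma\epsilon))$, so the shift can be published. Each database has data-centric level zero with probability at least $1-\gamma$. By Theorem \ref{thm_main}, the dependence on $\gamma$ is optimal.

This version of MSR needs only $\mathcal O(d\ln d)$ arithmetic operations, because
$$
\dist(y,F_0)=\max_i\Big(\frac{\beta(i+1)}{2d}-u_{(i)}(y)\Big)_+ .
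$$
Here ``$\ge$'' holds since each $u_{(i)}$ is $1$-Lipschitz. For ``$\le$'', we move the coordinate of rank $i$ away from its nearest integer until it meets its threshold.

Restricting the inputs to $\mathbb Z^d$ does not evade the lower bound. An algorithm on $\mathbb Z^d$ extends to $\R^d$ by $s\mapsto A(\lfloor s\rfloor)$. This maps neighbors to neighbors, preserves the density of the favored set, and increases the error by at most $1$.

\subsubsection*{\textbf{Euclidean statistics}}
For $r=2$ the Laplace Mechanism has error $\sqrt{2d}/\epsilon$. If half of all databases are to have level zero, Theorem \ref{thm_main} with $k=1$ shows that the error is at least of order $d/(\epsilon\sqrt\ell)$. The algorithm for counting queries achieves $\mathcal O(d/\epsilon)$, since Euclidean neighbors are also neighbors for $r=\infty$. Tailoring thus forfeits almost the whole advantage of the ball over the cube. If we insist on the usual order of the error, we obtain the following threshold.

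\begin{corollary}\label{cor}
Let $r=2$ and $\ell=\ln(d/\epsilon)$.
\begin{itemize}
\item[i)] For each $K\ge1$ there is a $c_K>0$ with the following property. If $A$ is $\epsilon$-DP with error at most $\sigma=K\sqrt d/\epsilon$, then every Borel set on which $\epsilon_s\le\epsilon/(28K)$ has density at most $\exp(1-c_Kd/\ell)$. The same bound holds for its probability under any $6\sigma$-flat distribution.
\item[ii)] If $\ell\le\sqrt d$, there is an $\epsilon$-DP algorithm with error $\mathcal O(\sqrt d/\epsilon)$ that satisfies $\epsilon_s=0$ on a set of density at least $\exp(-d/\ell)$.
\end{itemize}
\end{corollary}

\begin{IEEEproof}
For i), denote the density or probability by $e^{-k}$ (if it is zero, there is nothing to prove). Proposition \ref{prop_lower} gives $d\le d/2+56K\sqrt{dJ(k+1)}$ with $J=\lceil\log_2(1+42Kd/\epsilon)\rceil$. Hence $k+1\ge d/((112K)^2J)$. For ii), apply Theorem \ref{thm_main} with $\eta=0$ and $k=d/\ell$. Then $k\ge\sqrt d\ge\ell$, so $\ell'\ge\ell/2$ and $\Gamma(\ell')\ge1/\sqrt2$.
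\end{IEEEproof}

\subsubsection*{\textbf{The choice of databases in an audit}}
The procedure in \cite{AKD} assesses the global parameter through finitely many pairs of neighbors. For counting queries, any $B$ pairs chosen independently of the shift of MSR all have violation zero with probability at least $1-B\gamma$. For an accurate algorithm on Euclidean statistics, Corollary \ref{cor} shows that one database drawn from a flat distribution suffices. Except with probability $\exp(1-c_Kd/\ell)$, its data-centric level is within a constant factor of the global parameter. The auditor still has to find its worst neighbor.

\section{Conclusion}

We have quantified how much accuracy is lost when a differentially private algorithm gives additional protection to a share of all databases. The answer depends on the geometry of the neighborhoods. For counting queries, any fixed share below one can be favored at the cost of a constant factor. For Euclidean statistics, the protection of favored databases spreads along shortcuts, and the largest affordable share is $\exp(-\Theta(d/\ln(d/\epsilon)))$. Sharp constants, the exact logarithm for small $k$, and the range $r<2$ remain open.

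\appendices
\section{Proofs and technical details}

\subsection{Proof of Lemma \ref{lem_path}}

Let $z:[0,L]\to\R^d$ be a polygonal path from $s$ to $s'$, parametrized by arc length, and put $b:=6/7$. For $t\in[b,L-b]$ we have
\begin{equation}\label{eq_hop}
\epsilon_{z(t-b),z(t+b)}\le2\lambda(z(t)).
\end{equation}
Indeed, if some $g\in G$ is within distance $1/7$ of $z(t)$, then both points are neighbors of $g$, and the left side is at most $2\eta$. In any case both points are neighbors of $z(t)$, so it is at most $2\epsilon$.

For an offset $t_0\in[0,2b)$, consider the points of $t_0+2b\mathbb Z$ that lie in $[b,L-b]$. The intervals of length $2b$ centered at them cover $[0,L]$, except for two end pieces of length at most $2b$ each. If there is no such point, then $L\le4b$. In both cases the uncovered part can be crossed in four steps between neighbors. By \eqref{eq_hop} and the triangle inequality,
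$$
\epsilon_{s,s'}\le4\epsilon+2\sum_{t\in(t_0+2b\mathbb Z)\cap[b,L-b]}\lambda(z(t)).
$$
Averaging over $t_0$ gives $\epsilon_{s,s'}\le4\epsilon+b^{-1}\int_0^L\lambda(z(t))\,dt$. We conclude by taking the infimum over all paths.

\subsection{Proof of Proposition \ref{prop_lower}}

Put $a:=6\sigma$ and let $X$ be any random vector independent of $V$. Let $S:=X+aV$ and $T\sim A(S)$. We have $H(S\mid X)=d\ln(2a)$ and
$$
H(S\mid X,T)\le H(S-T)\le\tfrac d2\ln(2\pi e\sigma^2).
$$
Since $12/\sqrt{2\pi e}>e$, it follows that $I(S;T\mid X)\ge d$.

On the other hand, mutual information is at most the average relative entropy to any fixed reference distribution. Given $X$, we use the distribution of $A(X)$ as the reference. As $\KL(A(s)\|A(s'))\le\epsilon_{s,s'}$, Lemma \ref{lem_path} gives
$$
d\le I(S;T\mid X)\le\tfrac76\E\rho(X,X+aV)+4\epsilon .
$$
By our standing assumptions $4\epsilon\le d/2$, and so
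\begin{equation}\label{eq_info}
d\le14\sigma\,\E\rho(X,X+aV)/a .
\end{equation}

The first claim of i) follows by taking $X$ from Theorem \ref{thm_geo}. If $G$ has density at least $e^{-k}$ and $k'>k$, then $G$ fills a share of at least $e^{-k'}$ of arbitrarily large cubes. We apply the first claim and let $k'\downarrow k$.

For ii), let $X$ be uniform on $[-R,R]^d$. We use the straight path and the bound $\lambda\le\eta+\epsilon\mathbf 1_{G^c}$ to get
$$
\frac{\E\rho(X,X+aV)}{a}\le d^{1/r}\Big(\eta+\epsilon\int_0^1\PP(X+taV\notin G)\,dt\Big).
$$
The total variation distance between $X+taV$ and $X$ is at most $da/(2R)$. Along a sequence $R\to\infty$ that realizes the density of $G$, the integral therefore has upper limit at most $\gamma$. Now \eqref{eq_info} gives the claim.

\subsection{Proof of Proposition \ref{prop_upper}}

We use two properties of the soft rounding. First, $|\phi(t,w)-t|\le1/2$. Second, $\phi$ is continuous and piecewise smooth, with both partial derivatives bounded by $1/(2w)$, so that
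\begin{equation}\label{eq_phi}
|\phi(t',w')-\phi(t,w)|\le\frac{|t'-t|+|w'-w|}{2\min\{w,w'\}}.
\end{equation}
We also note that every $z\in F_0$ satisfies, for all $i$ and all $v>0$,
\begin{equation}\label{eq_F0}
u_i(z)>2w_0,\qquad |\{i:u_i(z)\le v\}|\le2dv/\beta .
\end{equation}

\textit{Error.} We have $\|\Phi(s)-s\|_\infty\le\frac1J\sum_jM_j/2\le M_J/J$. The noise has standard deviation $\sqrt2\Lambda/\epsilon$ in each coordinate, which gives the stated bound.

\textit{Level zero on $F$.} Let $g\in F$ and $\|s-g\|_r\le1$, and fix $j$. Since $\dist(s,F)/M_j\le1/M_j\le\xi_0$, the width equals $w_0$ at both $s$ and $g$. The rescaled coordinates of $s$ and $g$ differ by at most $1/M_j\le w_0$. By \eqref{eq_F0}, they lie between the same two integers and more than $w_0$ away from both. Hence $\Phi_j(s)=\Phi_j(g)$ for all $j$, which shows $\epsilon_g=0$.

\textit{Global privacy.} Define the local slope
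$$
L_j(s):=\limsup_{s'\to s}\frac{\|\Phi_j(s')-\Phi_j(s)\|_1}{\|s'-s\|_r}.
$$
It suffices to show that $\frac1J\sum_jL_j(s)\le\Lambda$ at every $s$. Applied along line segments, this gives $\|\Phi(s)-\Phi(s')\|_1\le\Lambda\|s-s'\|_r$, and hence $\epsilon$-DP.

Fix $s$ and $j$, and put $\xi:=\dist(s,F)/M_j$. We claim that
\begin{equation}\label{eq_slope}
L_j(s)\le d^{1-1/r}\Big(1+\frac5\beta\,w_0^{-1/r}\,\psi(\xi/\xi_0)\Big),
\end{equation}
where $\psi(t):=t$ for $t<1$ and $\psi(t):=t^{-1/(r+1)}$ for $t\ge1$.

Let $y:=(s-\theta_j)/M_j$ and $w:=\omega(\xi)$. Rescaling a point of $F$ nearest to $s$ gives a $z\in F_0$ with $\|y-z\|_r=\xi$. Call a coordinate $i$ \textit{active} if $u_i(y)\le w$, and let $n$ be the number of active coordinates. All other coordinates of $\Phi_j$ are constant near $s$. The distance to $F$ is $1$-Lipschitz, so \eqref{eq_phi} and Hölder's inequality yield
\begin{equation}\label{eq_active}
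L_j(s)\le\frac{n^{1-1/r}+n\,\omega'}{2w},
\end{equation}
where $\omega'$ is the larger one-sided derivative of $\omega$ at $\xi$. Let $\xi_1$ be the smallest argument at which $\omega=1/2$. We distinguish three cases.

\begin{itemize}
\item \textit{$\xi<\xi_0$.} Here $w=w_0$ and $\omega'=0$. By \eqref{eq_F0}, an active coordinate satisfies $|y_i-z_i|>w_0$. For $r=\infty$ this is impossible, since then $\xi_0=w_0$. For $r<\infty$ it implies $n\le(\xi/w_0)^r=dw_0(\xi/\xi_0)^r$. Thus \eqref{eq_active} gives
$$
L_j(s)\le\tfrac12d^{1-1/r}w_0^{-1/r}(\xi/\xi_0)^{r-1},
$$
and \eqref{eq_slope} follows because $r\ge2$.

\item \textit{$\xi_0\le\xi\le\xi_1$.} Here $\xi/w=(dw)^{1/r}$ and $\omega'\le w/\xi=(dw)^{-1/r}$. At most $dw$ coordinates satisfy $|y_i-z_i|>w$ (none if $r=\infty$). Every other active coordinate has $u_i(z)\le2w$, and by \eqref{eq_F0} there are at most $4dw/\beta$ of those. Hence $n\le5dw/\beta$, and \eqref{eq_active} gives
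$$
L_j(s)\le\frac5\beta\,d^{1-1/r}w^{-1/r}.
$$
Since $w=w_0(\xi/\xi_0)^{r/(r+1)}$, this implies \eqref{eq_slope}.

\item \textit{$\xi>\xi_1$.} Here $\Phi_j$ is the identity near $s$, so $L_j(s)\le d^{1-1/r}$.
\end{itemize}

We now sum \eqref{eq_slope} over $j$. When $j$ increases by one, $\xi$ is halved. The sum of the terms $\psi(\xi/\xi_0)$ is therefore bounded by two geometric series, and for $r<\infty$ it is at most
$$
2+\frac1{1-2^{-1/(r+1)}}\le2r+4.
$$
It is also at most $J$, since $\psi\le1$. This shows $\frac1J\sum_jL_j(s)\le\Lambda$ and completes the proof of i).

\textit{Share of favored databases.} Fix $s$. For a uniform shift $\theta_j$, the variables $U_i:=2u_i((s-\theta_j)/M_j)$ are independent and uniform on $[0,1]$. Put $b:=\beta\kappa/d\le1/4$. Then $s\in\theta_j+M_jF_0$ if and only if $U_{(i)}\ge b+\beta i/d$ for all $i$. Given that all $U_i\ge b$, the variables $(U_i-b)/(1-b)$ are again independent and uniform. By \eqref{eq_daniels}, the probability in question is
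\begin{align*}
(1-b)^d\Big(1-\frac\beta{1-b}\Big)&\ge e^{-4\beta\kappa/3}\Big(1-\frac{4\beta}3\Big)\\
&\ge e^{-4\beta\kappa/3-2\beta}\ge e^{-4\beta\kappa}.
\end{align*}
The shifts are independent, so $\PP(s\in F)\ge e^{-4\beta\kappa J}$. The set $F$ has period $M_J$ in each coordinate, so its density is its share of $[0,M_J)^d$. By Fubini's theorem, the expected density is at least $e^{-4\beta\kappa J}$, which proves ii).

\subsection{Proof of Theorem \ref{thm_main}}

\textit{Lower bound in i).} Consider an admissible algorithm with error $\sigma$. We have $\sigma>0$, because an exact release is not private. Since $\Gamma(\ell)\ge d^{-1/r}$, there is nothing to prove if $\sigma>d/\epsilon$. Otherwise, the number $J$ in Proposition \ref{prop_lower} satisfies
$$
J\le1+\log_2\big(43(d/\epsilon)^{3/2}\big)\le6\ell,
$$
where we used $\ell\ge\ln8$. Together with $k+1\le2k$, part i) of that proposition gives
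$$
d\le14\sigma d^{1/r}\big(\eta+24\epsilon\,\ell^{1-1/r}(k/d)^{1/r}\big).
$$
This proves the claim if $\Gamma(\ell)<1$. If $\Gamma(\ell)=1$, we use part ii) with $\gamma=1$.

\textit{Upper bound in i).} We run MSR with $\beta=1/4$, $J=\lceil\ell'/4\rceil$ and $\kappa=k/J$. Then $1\le J\le k$, so $\kappa\in[1,d]$. By Proposition \ref{prop_upper}, suitable shifts give $\epsilon_s=0$ on a set of density at least $e^{-k}$. Put $g:=J^{1-1/r}(k/d)^{1/r}$. Since $w_0=k/(16dJ)$, the definition \eqref{eq_Lambda} yields
$$
\Lambda\le d^{1-1/r}\big(1+80(2r+4)/g\big).
$$
Moreover, $dw_0\ge1/16$ implies $\xi_0\ge w_0/4$, and therefore $M_J/J\le32\cdot2^Jd/k$. By the choice of $J$,
$$
2^JJ^{1-1/r}\le4^J\le4(ek/\epsilon)^{1/2}\le7k^{1-1/r}/\epsilon ,
$$
so that $M_J/J\le224\,d^{1-1/r}/(\epsilon g)$. Since $\min\{1,g\}\ge\Gamma(\ell')/4$, the error of MSR is at most a constant, depending only on $r$, times $d^{1-1/r}/(\epsilon\Gamma(\ell'))$. We use MSR if $\epsilon\Gamma(\ell')\ge\eta$ and the bound \eqref{eq_laplace} otherwise.

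\textit{Part ii).} The lower bound is part ii) of Proposition \ref{prop_lower}. For the upper bound, we run MSR with $J=\kappa=1$ and $\beta=\gamma/4$. The favored set has density at least $e^{-\gamma}\ge1-\gamma$. We have $M_1=16d/\gamma$ and $\Lambda\le21d/\gamma$, so the error is at most $46d/(\gamma\epsilon)$. We use MSR if $\gamma\epsilon\ge\eta$ and the bound \eqref{eq_laplace} otherwise.

\end{document}
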